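\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\begin{center}
{\bf\Large Sharp asymptotic rates for second-order dissipative evolution equations with a nonsmooth potential and a cocoercive operator}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} {\small In a real Hilbert space we consider
$$\ddot u(t)+\gamma\dot u(t)+\partial\phi(u(t))+A(u(t))\ni0,$$
where $\phi$ is convex and $A$ is $\lambda$-cocoercive. Attouch and Maing\'e proved weak convergence to an equilibrium, without a rate, when $\phi$ is smooth and $\lambda\gamma^2>1$. We prove convergence for every proper lower semicontinuous convex $\phi$, for a class of weak solutions that allows shocks, under the optimal condition $\lambda\gamma^2\ge1$. We also determine the worst-case decay of the velocity, the residual and the potential gap at every time, up to absolute constants. These quantities are $o(t^{-1/2})$ if $\lambda\gamma^2>1$, and $o(t^{-1/4})$ if $\lambda\gamma^2=1$. For the heavy ball with friction ($A=0$), the known estimate $o(t^{-1/2})$ on the velocity improves to $o(t^{-1})$. For smooth $\phi$ we also identify the limit of the velocity when there is no equilibrium. The proofs use a Liapunov function with exponentially fading memory.}

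\section{Introduction}

Let $\Hs$ be a real Hilbert space with scalar product $\la\cdot,\cdot\ra$ and norm $|\cdot|$, and let $\gamma>0$. This paper concerns the long-time behavior of
\begin{equation}\label{eq}
\ddot u(t)+\gamma\dot u(t)+\partial\phi(u(t))+A(u(t))\ni0,\qquad u(0)=u_0,\quad \dot u(0)=v_0 .
\end{equation}
The force has two parts:
\begin{itemize}
\item the subdifferential $\partial\phi$ of a convex potential $\phi$;
\item an operator $A:\Hs\to\Hs$ which is $\lambda$-cocoercive, that is, $\la Ax-Ay,x-y\ra\ge\lambda|Ax-Ay|^2$ for all $x,y$.
\end{itemize}
We write
$$S=(\partial\phi+A)^{-1}(0),\qquad \theta=\lambda\gamma^2 .$$

Attouch and Maing\'e \cite[Theorem 2.1]{AM} extended a theorem of Alvarez \cite{Alv} on the case $A=0$ as follows. If $\nabla\phi$ exists and is Lipschitz continuous on bounded sets, $S\ne\emptyset$ and $\theta>1$, then $\dot u(t)\to0$ and $u(t)$ converges weakly to a point of $S$. They asked \cite[Section 4.3]{AM} whether this persists for nonsmooth $\phi$, and proposed to study limits of Moreau--Yosida approximations. Nonsmooth potentials produce shocks; for $A=0$ in finite dimension they are treated in \cite{Sch,ACR}.

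Later, Bo\c t and Csetnek \cite{BC} allowed time-dependent coefficients when $\phi=0$, again under a strict inequality. They handle a nonsmooth term through its resolvent, which changes the equation. The fast rates of \cite{AP,BH} also concern other systems, with vanishing damping and regularized operators. For (\ref{eq}) with $A=0$ and a general smooth convex potential, the best estimates we know are $\phi(u(t))-\min\phi=o(1/t)$ and $|\dot u(t)|=o(1/\sqrt t)$; see Attouch, Bo\c t, Hulett and Nguyen \cite[Corollary 2.5]{ABHN}.

We know of no pointwise rate for the general sum. The difficulty is to find a monotone quantity. If $A=0$ the mechanical energy decreases, and if $\phi=0$ a trajectory can be compared with its time translates. Neither argument applies when both forces are present.

The paper is organized as follows.

1. In section 2 we prove the main result, Theorem \ref{main}. It gives weak convergence for $\theta\ge1$ with no smoothness of $\phi$. It applies to the limits of Moreau--Yosida approximations constructed in section 4, and so answers the question of \cite{AM} on nonsmooth potentials. It also bounds the velocity, the residual and the potential gap by multiples of $\rho(\gamma t)$, where
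\begin{equation}\label{rho}
\rho(t)=\frac1t+\frac1{\sqrt{(\theta-1)t+\sqrt t}} .
\end{equation}
Proposition \ref{sharp} gives matching lower bounds for all $\theta\ge1$ and $\gamma t\ge1$.

2. In section 3 we drop the assumption $S\neq\emptyset$, for smooth $\phi$. We show that $-\gamma\dot u(t)$ converges strongly to the element of least norm in the closure of the range of $\nabla\phi+A$.

3. In section 4 we construct solutions for nonsmooth potentials, and apply the results to billiards and damped wave equations.

The function $\Gamma$ of Lemma \ref{basic} and the identification of weak cluster points are adapted from \cite{AM}. The new tool is the function $W$ of Lemma \ref{key}, which compares the present state with an exponential average of past states. Averaging monotonicity inequalities against a positive kernel is the idea behind the multipliers of Zames and Falb \cite{ZF}. Averaged affine minorants appear in Nesterov's estimate sequences \cite{Nes}.

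\section{Asymptotic convergence and rates}

\subsection{Weak convergence and pointwise estimates}

The standing assumptions are:

\smallskip
(H1) $\phi:\Hs\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;

(H2) $A:\Hs\to\Hs$ is $\lambda$-cocoercive, and $\theta=\lambda\gamma^2\ge1$.
\smallskip

For real functions $f,k\in L^1_{\rm loc}([0,+\infty))$, we say that \emph{$\dot f\le k$ with initial value $f_0$} if
$$-\int f\dot\chi\le f_0\chi(0)+\int k\chi$$
for all nonnegative $\chi\in C^1_c([0,+\infty))$. Equivalently, $f(t)-\int_0^tk$ agrees almost everywhere with a nonincreasing function bounded above by $f_0$. Such inequalities can be added, and integrated with an exponential factor, as usual. For functions defined almost everywhere, bounds and limits are understood outside a null set.

\begin{definition}\label{def}
Let $u_0\in\dom\phi$ and $v_0\in\Hs$. A locally Lipschitz function $u:[0,+\infty)\to\Hs$ with $u(0)=u_0$ is a \emph{dissipative solution} of (\ref{eq}) if there are $K,\Pi\in L^\infty_{\rm loc}([0,+\infty))$, with $K\ge|\dot u|^2$ and $\Pi\ge\phi(u)$, such that
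\begin{align}
\frac d{dt}\la\dot u,u-z\ra&\le K-\la\gamma\dot u+Au,u-z\ra+\phi(z)-\Pi\quad\forall z\in\dom\phi,\label{V}\\
\frac d{dt}\Big(\frac K2+\Pi\Big)&\le-\gamma K-\la Au,\dot u\ra,\label{En}
\end{align}
with initial values $\la v_0,u_0-z\ra$ and $\frac12|v_0|^2+\phi(u_0)$ respectively.
\end{definition}

Defining solutions by inequalities is in the spirit of \cite{Lio}. The functions $K$ and $\Pi$ leave room for energy lost in weak limits. The class is deliberately wide, and we claim no uniqueness in it.

The setting of \cite{AM} is the special case

\smallskip
(H3) $\phi$ is differentiable on $\Hs$, and $\nabla\phi$ is Lipschitz on bounded sets.
\smallskip

\noindent Then (\ref{eq}) has a unique $C^2$ solution. It is global by the energy identity and Gronwall's lemma, since $\phi$ has an affine minorant and $A$ is Lipschitz. It is a dissipative solution with $K=|\dot u|^2$ and $\Pi=\phi(u)$: here (\ref{V}) is the convexity inequality and (\ref{En}) is the energy identity.

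For $p\in S$ we define the potential gap and the size of the data by
$$F(x)=\phi(x)-\phi(p)+\la Ap,x-p\ra\ge0,\qquad \E=\gamma^2|u_0-p|^2+|v_0|^2+F(u_0).$$
We also use the forward-backward residual, which vanishes exactly on $S$:
$$\res(x)=\gamma\,\big|x-(I+\gamma^{-2}\partial\phi)^{-1}(x-\gamma^{-2}Ax)\big| .$$
In this section $C$ and $c$ denote positive \emph{absolute} constants.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H2)} and $S\ne\emptyset$. Every dissipative solution $u$ of (\ref{eq}) has the following properties, for every $p\in S$.

i1) $u(t)$ converges weakly to a point of $S$ as $t\to+\infty$, and $\lim|u(t)-p|$ exists.

i2) For $t\ge1/\gamma$, with $\rho$ given by (\ref{rho}),
\begin{align}
|\dot u(t)|+\res(u(t))&\le C\sqrt{\E}\,\rho(\gamma t),\label{r1}\\
F(u(t))+\lambda|Au(t)-Ap|^2&\le C\,\E\,\rho(\gamma t).\label{r2}
\end{align}

i3) The left sides of (\ref{r1}) and (\ref{r2}) are $o(t^{-1/4})$ if $\theta=1$, $o(t^{-1/2})$ if $\theta>1$, and $o(t^{-1})$ if $A=0$.

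i4) $F(u)\in L^1(0,+\infty)$ and $\gamma\dot u+Au-Ap\in L^2(0,+\infty;\Hs)$. If $\theta>1$, then $\dot u\in L^2(0,+\infty;\Hs)$.
\end{theorem}

The proof needs a normalization and four lemmas. The function $u(\cdot/\gamma)$ is a dissipative solution for damping $1$, potential $\gamma^{-2}\phi$ and operator $\gamma^{-2}A$, which is $\theta$-cocoercive. Also, (\ref{V}) and (\ref{En}) are unchanged if $\phi$, $A$, $\Pi$ are replaced by $F$, $A-Ap$, $\Pi-\phi(p)+\la Ap,u-p\ra$. The theorem is invariant under these operations and under translations. So we assume
\begin{equation}\label{norm}
\gamma=1,\quad\lambda=\theta\ge1,\quad p=0,\quad A0=0,\quad F=\phi\ge\phi(0)=0,
\end{equation}
and we write $v=\dot u$ and $b=Au$.

The first lemma controls the velocity on average.

\begin{lemma}\label{basic}
The function $\Gamma=\frac12|u|^2+\la u,v\ra+K+2\Pi$ is nonnegative and nonincreasing, $|u|^2+K+\Pi\le C\E$, and i4) holds. Moreover $J(t)=\frac1t\int_{t/4}^t|v|^2$ satisfies
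$$J(t)\le C\E\rho(t)^2\quad(t\ge1),\qquad J(t)=o(\rho(t)^2),$$
and $J(t)=o(t^{-2})$ if $A=0$.
\end{lemma}

\begin{proof}
By (\ref{V}) with $z=0$, the distribution
\begin{equation}\label{w}
w=K-\la v+b,u\ra-\frac{d^2}{dt^2}\frac{|u|^2}2
\end{equation}
is a measure on $(0,+\infty)$ with $w\ge\Pi\ge0$. From (\ref{En}) and $\la b,u\ra\ge\theta|b|^2$ we get
$$\dot\Gamma\le-w-K-\la b,u\ra-2\la b,v\ra\le-\mu,$$
where $\mu$ is the nonnegative measure
$$\mu=w+(K-|v|^2)+|v+b|^2+(\theta-1)|b|^2 .$$
The initial values in Definition \ref{def} give $\Gamma\le C\E$, and we have $\Gamma\ge\frac12|u+v|^2+\frac12K+2\Pi$. This proves the pointwise bounds and shows that $\mu$ has mass at most $C\E$. Hence $\Delta(t)=\mu((t/8,+\infty))$ is at most $C\E$ and tends to $0$. We estimate $J$ in three ways.

(a) Take $\chi\in C_c^\infty((t/8,2t))$ with $0\le\chi\le1$, $\chi=1$ on $[t/4,t]$ and $|\ddot\chi|\le C/t^2$. Testing (\ref{w}) with $\chi$ and using the Cauchy--Schwarz inequality gives
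$$tJ(t)\le\int\chi K\le\Delta(t)+C\sqrt{t\,\E\Delta(t)}+C\E/t .$$

(b) If $\theta>1$, then $|v|^2\le\frac\theta{\theta-1}\big(|v+b|^2+(\theta-1)|b|^2\big)$. This completes the proof of i4), and gives
$$tJ(t)\le\frac{\theta}{\theta-1}\Delta(t).$$

(c) Let $\theta\ge2$ and $E=K/2+\Pi\ge0$. By the pointwise inequality in (b), $\int_{t/8}^{t/4}E\le C\Delta(t)$. By (\ref{En}), $2\dot E+|v|^2\le|b|^2$. Integrate from $s$ to $t$ and average over $s\in(t/8,t/4)$:
$$tJ(t)\le\frac{C\Delta(t)}t+\int_{t/8}^t|b|^2\le C\Delta(t)\Big(\frac1t+\frac1{\theta-1}\Big).$$

The assertions on $J$ follow from (a) if $\theta=1$, from the smaller of (a) and (b) if $1<\theta<2$, and from (c) if $\theta\ge2$. If $A=0$, take $\theta=2$ and use the first inequality in (c).
\end{proof}

To pass from averages to pointwise bounds we use the past of the trajectory. For a locally integrable $f$, put
$$\bar f(t)=\frac12\int_0^te^{-(t-s)/2}f(s)\,ds,\qquad\mbox{so that}\quad 2\frac d{dt}\bar f+\bar f=f .$$
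Set
$$x=u-\bar u,\qquad\beta=b-\bar b,\qquad m(t)=\tfrac14e^{-t/2}(u_0+2v_0).$$
Then
\begin{equation}\label{x}
\dot x=v-x/2,\qquad 2\bar v=x-e^{-t/2}u_0 .
\end{equation}

The next lemma treats the potential part. For smooth $\phi$, the function $P(t)$ below is an average of the Bregman distances between $u(t)$ and the earlier positions, the origin being counted as the position before time $0$.

\begin{lemma}\label{pot}
Let $G=m-v/2-x/4-\bar b$. There is a function $P\ge0$ such that, for almost every $t$,
\begin{equation}\label{minor}
\phi(z)\ge\Pi(t)-P(t)+\la G(t),z-u(t)\ra\qquad\forall z\in\Hs,
\end{equation}
and such that, with initial value $|v_0|^2+2\phi(u_0)$,
\begin{equation}\label{KP}
\frac d{dt}(K+2P)\le-K-P+\la x/2-2\beta-2m,v\ra .
\end{equation}
\end{lemma}

\begin{proof}
Consider the affine function of $z$
$$\ell_t(z)=\overline{\Pi-K+\la v/2+b,u-z\ra}\,(t)-\tfrac12e^{-t/2}\la v_0,u_0-z\ra .$$
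By (\ref{x}), its gradient is $\frac12e^{-t/2}v_0-\bar v/2-\bar b=G+v/2$. Integrating (\ref{V}) with the factor $e^{t/2}$ gives, for each $z\in\dom\phi$ and almost every $t$,
\begin{equation}\label{ell}
\tfrac12\la v(t),u(t)-z\ra+\ell_t(z)\le(1-e^{-t/2})\phi(z)\le\phi(z).
\end{equation}
Apart from $v$, all the terms are continuous in $t$. So (\ref{ell}) holds at every Lebesgue point of $v$, for all $z$ simultaneously.

Put $L(t)=\ell_t(u(t))$ and $P=\Pi-L$. Then (\ref{ell}) gives (\ref{minor}), and the choice $z=u(t)$ shows that $P\ge\Pi-\phi(u)\ge0$.

The function $L$ is locally Lipschitz and $L(0)=0$. Since $2\partial_t\ell_t(z)+\ell_t(z)=\Pi-K+\la v/2+b,u-z\ra$, the chain rule gives
$$\dot L=\tfrac12(P-K)+\la m-x/4-\bar b,v\ra .$$
Subtracting this from (\ref{En}) and multiplying by $2$ yields (\ref{KP}).
\end{proof}

The non-potential part is handled by a covariance identity. We state it in the generality needed in section 3.

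\begin{lemma}\label{cov}
Let $q$ be a continuous quadratic form on a Hilbert space, $X$ a continuous curve in that space, and $X_*$ a point. Suppose that $q(Y-Y')\ge0$ for all $Y,Y'\in\{X_*\}\cup X([0,+\infty))$. For $\tau>0$, let $\hat X(t)$ be the mean of the probability measure
$$\nu_t=e^{-t/\tau}\delta_{X_*}+\frac1\tau\int_0^te^{-(t-s)/\tau}\delta_{X(s)}\,ds,$$
and let $R(t)=\int q\,d\nu_t-q(\hat X(t))$. Then $R(0)=0$, $R\ge0$, and
$$\tau\dot R+R=q(X-\hat X)\ge-R .$$
\end{lemma}

\begin{proof}
Expanding $q$, we find
$$R=\frac12\iint q(Y-Y')\,d\nu_t(Y)\,d\nu_t(Y'),\qquad q(X-\hat X)+R=\int q(X(t)-Y)\,d\nu_t(Y),$$
and both integrals are nonnegative. If $q(\cdot,\cdot)$ is the polar form of $q$, then
$$\tau\dot R=q(X)-\int q\,d\nu_t-2q(\hat X,X-\hat X)=q(X-\hat X)-R .$$
\end{proof}

Since $A$ is $1$-cocoercive and $A0=0$, the lemma applies with $X=(u,b)$, $X_*=0$, $q(u,b)=\la b,u-b\ra$ and $\tau=2$. It provides $R\ge0$ with $R(0)=0$ and
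\begin{equation}\label{R}
2\dot R+R=N\ge-R,\qquad\mbox{where}\quad N=\la\beta,x\ra-|\beta|^2 .
\end{equation}
We can now state the key estimate.

\begin{lemma}\label{key}
The function $W=K+2P+\frac14|x|^2+R$ satisfies $W\le C\E$ and
\begin{equation}\label{WJ}
W(t)\le6J(t)+C\E e^{-t/8}\qquad(t\ge1).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{x}), (\ref{KP}) and (\ref{R}),
\begin{equation}\label{dW}
\dot W\le-K-P-\tfrac14|x|^2+\la x-2\beta,v\ra+\tfrac12(N-R)-2\la m,v\ra,
\end{equation}
with initial value at most $C\E$. By Lemma \ref{basic}, $|\la m,v\ra|\le C\E e^{-t/2}$. We use (\ref{dW}) twice.

First, $\frac12(N-R)\le N$, $K\ge|v|^2$ and $P\ge0$. Completing the square,
$$\dot W\le-|v-x/2+\beta|^2+C\E e^{-t/2}.$$
Therefore $W\le C\E$, and
\begin{equation}\label{mono}
W(t)\le W(s)+C\E e^{-s/2}\qquad(s\le t).
\end{equation}

Second, add $W/2$ to both sides of (\ref{dW}). The terms in $P$ and $R$ cancel, and we obtain
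\begin{align*}
\dot W+\tfrac12W&\le-\tfrac12K+2|v|^2-\tfrac12|2v-x/2+\beta|^2-2\la m,v\ra\\
&\le\tfrac32|v|^2+C\E e^{-t/2}.
\end{align*}
For $s\in[t/2,t]$, integration from $t/4$ to $s$ gives
$$W(s)\le\frac32\int_{t/4}^se^{-(s-\sigma)/2}|v(\sigma)|^2d\sigma+C\E e^{-t/8}.$$
Insert this in (\ref{mono}) and average over $s\in[t/2,t]$ to get (\ref{WJ}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.} Lemma \ref{basic} contains i4). Put $W_1=W+|m|^2$, so that $W_1\le C\E$. By (\ref{R}), $|\beta|^2\le\la\beta,x\ra+R$, whence $|\beta|^2\le|x|^2+2R\le4W$. So the vector
$$r=G+b=m-v/2-x/4+\beta$$
satisfies $|r|^2\le CW_1$. Inequality (\ref{minor}) can be written as
\begin{equation}\label{approx}
\Pi-\phi(z)+\la b,u-z\ra\le P+\la r,u-z\ra\qquad\forall z\in\dom\phi .
\end{equation}
The choice $z=0$ gives
\begin{equation}\label{gap}
\Pi+\theta|b|^2\le P+|r||u|\le C\sqrt{\E W_1}.
\end{equation}
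Next choose $z=(I+\partial\phi)^{-1}(u-b)$. Since $u-b-z\in\partial\phi(z)$ and $\Pi\ge\phi(u)$, the left side of (\ref{approx}) is at least $|u-z|^2=\res(u)^2$. Hence $\res(u)^2\le2P+|r|^2$, and
\begin{equation}\label{vel}
K+\res(u)^2\le CW_1 .
\end{equation}
By Lemma \ref{key}, $W_1(t)\le6J(t)+C\E e^{-t/8}$. Thus (\ref{gap}), (\ref{vel}) and Lemma \ref{basic} prove i2) and i3). The estimates on $\res(u)$, $Au$ and $F(u)$ extend to all times by continuity or lower semicontinuity.

It remains to prove i1). We have just seen that $K\to0$ and $\Pi\to0$. Since $\Gamma$ converges and $u$ is bounded and continuous, $|u(t)|$ converges. Any $p\in S$ could be taken as the origin, so $\lim|u(t)-p|$ exists for all $p\in S$.

Let $u(t_n)\rightharpoonup y$ with $t_n\to+\infty$. By (\ref{gap}) and weak lower semicontinuity, $\phi(y)=0$, so $0\in\partial\phi(y)$. Also $Au(t_n)\to0$, and the graph of the maximal monotone operator $A$ is sequentially weak-strong closed. So $Ay=0$ and $y\in S$. By Opial's lemma \cite{Op}, a curve whose distance to each point of $S\neq\emptyset$ converges, and whose weak cluster points lie in $S$, converges weakly to a point of $S$.\qed

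\subsection{Smooth potentials and the heavy ball}

\begin{corollary}\label{smooth}
Assume {\rm(H1)--(H3)} and $S\ne\emptyset$. For the $C^2$ solution of (\ref{eq}), $|\nabla\phi(u)+Au|$ and $|\ddot u|$ also decay at the rates in i3). In particular, if $\phi$ has a minimizer, then for every $\gamma>0$ the solutions of $\ddot u+\gamma\dot u+\nabla\phi(u)=0$ satisfy
$$|\dot u(t)|+|\ddot u(t)|+|\nabla\phi(u(t))|=o(1/t).$$
\end{corollary}

\begin{proof}
Under (\ref{norm}), the point $z=(I+\nabla\phi)^{-1}(u-b)$ stays bounded and $\nabla\phi(z)+b=u-z$. If $\kappa$ is a Lipschitz constant of $\nabla\phi$ on a ball containing $u$ and $z$, then $|\nabla\phi(u)+b|\le(1+\kappa)\res(u)$. The equation then bounds $\ddot u$. Finally, $A=0$ is $\lambda$-cocoercive for every $\lambda$.
\end{proof}

\subsection{The condition and the rates are sharp}

Nonconvergent rotations with $\theta<1$ are exhibited in \cite{AM}. They exist for every pair $(\lambda,\gamma)$ with $\theta<1$. Indeed, on $\Hs=\mathbb C$ let $k=(1/\lambda-\gamma^2)^{1/2}$ and $\phi=0$. Multiplication by $k^2-i\gamma k$ is $\lambda$-cocoercive, and $e^{ikt}$ is a solution. We now turn to the rates.

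\begin{proposition}\label{sharp}
Let $\gamma=1$, $\theta\ge1$ and $T\ge1$. There are a continuous convex quadratic form $\phi$, a linear $\theta$-cocoercive operator $A$, and a nonzero $C^2$ solution of (\ref{eq}) such that, with $p=0$,
$$\min\{|\dot u(T)|,\res(u(T))\}\ge c\sqrt\E\,\rho(T),\qquad F(u(T))\ge c\,\E\rho(T).$$
For $T\ge\theta$, the system can be chosen independently of $T$, and in addition $\theta|Au(T)|^2\ge c\,\E\rho(T)$.
\end{proposition}

\begin{proof}
If $T\le\theta$, then $\rho(T)\le C/T$. It suffices to take $\Hs=\R$, $A=0$, $k=1/(2T)$, $\phi(y)=\frac12k(1-k)y^2$ and $u(t)=e^{-kt}$.

Let $T\ge\theta$. Regard $\Hs=\ell^2(\{0,1,2,\dots\};\mathbb C)$ as a real Hilbert space, and put
$$(Ay)^{(j)}=\frac{y^{(j)}-y^{(j+1)}}{2\theta},\qquad\phi(y)=\frac{|y^{(0)}|^2}{4\theta}.$$
The shift is nonexpansive, so $A$ is $\theta$-cocoercive. We construct a wave packet that reaches the coordinate $0$ at time $T$.

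Let $\omega=((\theta-1)T+\sqrt T)^{-1/2}$. Then $\omega\le1$, $\theta\omega\le2$ and $\rho(T)\le2\omega$. Put $a=\theta\omega/8\le1/4$. For $\sigma\in[0,a]$, define
$$\zeta=\frac{1-e^{i\sigma}}{2\theta},\qquad s=\frac{-1+\sqrt{1-4\zeta}}2=-\zeta-\zeta^2-2\zeta^3+O(|\zeta|^4).$$
We have $s^2+s+\zeta=0$, $|\zeta|\le\omega/16$ and $|s|\le1/8$. From $\operatorname{Re}\zeta=\theta|\zeta|^2$ we get $\operatorname{Re}\zeta^2=2\theta^2|\zeta|^4-|\zeta|^2$ and $|\operatorname{Re}\zeta^3|\le3\theta|\zeta|^4$. Consequently
\begin{equation}\label{res}
|\operatorname{Re}s|\le(\theta-1)|\zeta|^2+C\theta^2|\zeta|^4\le C\big((\theta-1)\omega^2+\omega^4\big)\le C/T .
\end{equation}
Define $u^{(0)}$, and $u^{(j)}$ for $j\ge1$, by
$$u^{(0)}(t)=\int_0^ae^{s(t-T)}d\sigma,\qquad u^{(j)}(t)=\int_0^a(1+e^{i\sigma})e^{i(j-1)\sigma}e^{s(t-T)}d\sigma .$$
By Bessel's inequality $u$ is a smooth $\Hs$-valued function, and (\ref{res}) gives $\E\le Ca$. Each coordinate of (\ref{eq}) reduces to $s^2+s+\zeta=0$, so $u$ is a solution.

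At time $T$ we have $u^{(0)}=a$ and $(Au)^{(0)}=-\frac1{2\theta}\int_0^ae^{i\sigma}d\sigma$. So $F(u(T))$ and $\theta|Au(T)|^2$ are both at least $ca^2/\theta\ge c\,\E\omega$. Since $s=-\zeta/(1+s)$, we also have
$$\dot u^{(j)}(T)=\frac i\theta\int_0^a\frac{e^{ij\sigma}\sin\sigma}{1+s}\,d\sigma\qquad(j\ge1).$$
For $1\le j\le1/a$, the real part of $e^{ij\sigma}/(1+s)$ is at least $c$, so $|\dot u^{(j)}(T)|\ge ca^2/\theta$. Summing the squares gives $|\dot u(T)|^2\ge ca^3/\theta^2\ge c\,\E\omega^2$.

For $j\ge1$, the $j$-th coordinate of the vector defining $\res(u(T))$ is $(Au(T))^{(j)}=-\frac i\theta\int_0^ae^{ij\sigma}\sin\sigma\,d\sigma$. The same argument applies to it.
\end{proof}

The uniform boundedness principle, applied to this fixed linear system, shows that i3) cannot be improved for individual trajectories either. For each $\theta\ge1$ and each positive function $\epsilon(t)\to0$, some solution satisfies $\limsup_{t\to+\infty}|\dot u(t)|/(\epsilon(t)\rho(t))=+\infty$. The same holds for $F(u(t))$, by considering the linear maps $(u_0,v_0)\mapsto u^{(0)}(t)$. In particular, the rate $o(1/t)$ for the potential gap of the heavy ball is lost in the presence of $A$, however large $\theta$ is.

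\section{Asymptotic behavior without equilibria}

Let $\phi$ be smooth and put $\mathcal A=\nabla\phi+A$. This operator is maximal monotone, so the closure of its range is convex \cite{Bre}. Let $r_*$ be the element of least norm in that closure. The next result is a second-order counterpart of theorems of Pazy \cite{Paz} and of Baillon, Bruck and Reich \cite{BBR} on nonexpansive maps. A related statement for Nesterov's equation with $A=0$ is due to Sakabe \cite{Sak}.

\begin{theorem}\label{empty}
Assume {\rm(H1)--(H3)}, and let $u$ be the $C^2$ solution of (\ref{eq}). Then $\gamma\dot u(t)\to-r_*$ strongly. If $S=\emptyset$, then $|u(t)|\to+\infty$.
\end{theorem}

We take $\gamma=1$ and write $v=\dot u$, $g=\nabla\phi(u)$ and $b=Au$. The main step uses a memory of arbitrarily large length $\tau$.

\begin{lemma}\label{speed}
For every $y\in\Hs$, we have $\limsup_{t\to+\infty}|v(t)|\le|\mathcal Ay|$.
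\end{lemma}

\begin{proof}
Let $\tau>2$. In this proof $\kappa$ denotes constants independent of $t$ and $\tau$. Put
$$\nu_t=e^{-t/\tau}\delta_y+\frac1\tau\int_0^te^{-(t-s)/\tau}\delta_{u(s)}\,ds .$$
Let $\hat u,\hat g,\hat b$ be the integrals of $I,\nabla\phi,A$ against $\nu_t$. Set $x=u-\hat u$, $\eta=g-\hat g$ and $\beta=b-\hat b$, so that $\dot x=v-x/\tau$.

The function $m=\frac{d^2}{dt^2}\hat u+\frac d{dt}\hat u+\hat g+\hat b$ satisfies $\tau\dot m+m=0$ and $m(0)=\mathcal Ay+(x(0)+\dot x(0))/\tau$. Hence
\begin{equation}\label{xeq}
\ddot x+\dot x+\eta+\beta+m=0,\qquad\int_0^{+\infty}|m|\le\tau|\mathcal Ay|+\kappa .
\end{equation}
Define
$$P(t)=\int\big[\phi(u(t))-\phi(z)-\la\nabla\phi(z),u(t)-z\ra\big]\,d\nu_t(z)\ge0 .$$
We differentiate $P$, and apply Lemma \ref{cov} to the graphs of $\nabla\phi$ and $A$, with the forms $\la g,u\ra$ and $\la b,u-b\ra$. This gives functions $M,R\ge0$, vanishing at $0$, with
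$$\dot P+P/\tau=\la\eta,v\ra,\qquad\tau\dot M+M=\la\eta,x\ra\ge-M,\qquad\tau\dot R+R=\la\beta,x-\beta\ra .$$
Let
$$V=\tfrac12|x+\dot x|^2+\tfrac12|\dot x|^2+2P+(\tau-2)M+\tau R .$$
By (\ref{xeq}), the sum of the first two terms has derivative $-|\dot x|^2-\la\eta+\beta+m,x+2\dot x\ra$. Since $x+2\dot x=2v+(1-2/\tau)x$, it follows that
\begin{equation}\label{dV}
\dot V+|\dot x+\beta|^2+\frac2\tau P+\Big(1-\frac2\tau\Big)M+R=-\la m,x+2\dot x\ra\le|m|\big(\sqrt{2V}+|\dot x|\big).
\end{equation}
As $|\dot x|\le\sqrt{2V}$, the function $V$ is bounded. Then $P,M\in L^1$, and $f=\dot x+\beta+m\in L^2$. Also $M\to0$, because $M\in L^1$ and $\dot M\ge-M$.

We claim that $\dot x\to0$. Put $Y=\frac12|\dot x|^2+P-M$ and $Z=\la x,\dot x\ra+\tau M$. From $\ddot x=-\eta-f$ we obtain
$$\dot Y=-\la f,\dot x\ra+(M-P)/\tau,\qquad\dot Z=2Y-2P+M-\la f,x\ra .$$
For fixed $T>0$, we have $\int_t^{t+T}(|f|+P+M)\to0$. Therefore $Z(t+T)-Z(t)=2TY(t)+o(1)$. Since $Z$ is bounded and $T$ is arbitrary, $Y\to0$. The claim follows from $\frac12|\dot x|^2\le Y+M$.

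Finally we let $\tau$ grow. Taking $\tau=3$ shows that $v=\dot x+x/\tau$ is bounded. For any $\tau>2$, the equation $\dot x=v-x/\tau$ then gives $|x|/\tau\le\kappa$ and $|\dot x|\le\kappa$. Since $V(0)\le\kappa$, (\ref{xeq}) and (\ref{dV}) imply
$$V(t)\le\kappa\tau+\int_0^t|m|\sqrt{2V}.$$
The square-root form of Gronwall's lemma yields $\sqrt{2V}\le\kappa\sqrt\tau+\tau|\mathcal Ay|$. Because $\dot x\to0$,
$$\limsup|v|=\frac1\tau\limsup|x+\dot x|\le|\mathcal Ay|+\frac\kappa{\sqrt\tau}.$$
Letting $\tau\to+\infty$ proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{empty}.} Lemma \ref{speed} gives $\limsup|v|\le|r_*|$. By the projection inequality, $\la\mathcal Az,r_*\ra\ge|r_*|^2$ for all $z$. Since
$$v(t)=e^{-t}v_0-\int_0^te^{-(t-s)}\mathcal Au(s)\,ds,$$
we have $\limsup\la v,r_*\ra\le-|r_*|^2$. Expanding the square shows that $|v+r_*|^2\to0$.

Suppose that $|u(t)|$ does not tend to $+\infty$. Then $u(t_n)\rightharpoonup y$ for some $y$ and some $t_n\to+\infty$. Since $u(t)/t\to-r_*$, we get $r_*=0$ and $v\to0$. For every $z\in\Hs$, monotonicity and an integration by parts give
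$$0\le\int_{t_n}^{t_n+1}\la\mathcal Az+\dot v+v,z-u\ra\,dt\longrightarrow\la\mathcal Az,z-y\ra .$$
By maximality $\mathcal Ay=0$, so $S\ne\emptyset$.\qed

\section{Examples}

\subsection{Limits of Moreau--Yosida approximations}

Following \cite{Sch,ACR,AM}, put $\phi_n(y)=\min_z\{\phi(z)+\frac n2|y-z|^2\}$. Let $u_n$ be the $C^2$ solution of (\ref{eq}) with $\phi_n$ in place of $\phi$.

\begin{proposition}\label{exist}
Assume {\rm(H1)--(H2)}, and let $u_0\in\dom\phi$ and $v_0\in\Hs$.

i1) Every locally uniform limit of a subsequence of $(u_n)$ is a dissipative solution.

i2) Suppose that the sets $\{y:|y|\le k,\ \phi(y)\le k\}$ are compact. Then such a limit exists. If moreover $S\ne\emptyset$, every dissipative solution converges strongly to some $u_\infty\in S$, and $\phi(u(t))\to\phi(u_\infty)$.
\end{proposition}

\begin{proof}
The $\phi_n$ increase to $\phi$ and have a common affine minorant. The energy identity and Gronwall's lemma therefore bound $u_n$, $\dot u_n$ and $\phi_n(u_n)$ on each $[0,T]$, uniformly in $n$.

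Suppose that $u_n\to u$ locally uniformly along a subsequence. Then $\dot u_n\rightharpoonup\dot u$ in $L^2_{\rm loc}$. After a further extraction, $|\dot u_n|^2$ and $\phi_n(u_n)$ have weak$^*$ limits $K$ and $\Pi$ in $L^\infty_{\rm loc}$. Weak lower semicontinuity gives $K\ge|\dot u|^2$. Since $\phi_n\ge\phi_k$ for $n\ge k$, we have $\Pi\ge\phi_k(u)$ for all $k$, so $\Pi\ge\phi(u)$.

Each $u_n$ satisfies (\ref{V}) and (\ref{En}) with the functions $|\dot u_n|^2$ and $\phi_n(u_n)$, because $\phi_n\le\phi$. In every scalar product one factor converges locally uniformly. So the inequalities, tested against $\chi$, pass to the limit. This proves i1).

For i2), let $z_n(t)$ attain the minimum defining $\phi_n(u_n(t))$. The bounds above and an affine minorant of $\phi$ show that, on $[0,T]$, $|z_n-u_n|=O(n^{-1/2})$ and $\phi(z_n)$ is bounded. So $\{u_n(t)\}_n$ is relatively compact for each $t$, and Ascoli's theorem applies.

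If $S\ne\emptyset$, then $|u|$ and $\phi(u)$ are bounded along any dissipative solution, so its weak convergence is strong. The convergence of $\phi(u(t))$ follows from (\ref{r2}) with $p=u_\infty$.
\end{proof}

\subsection{Billiards and damped wave equations}

a) In finite dimension the compactness assumption always holds. If $\phi$ is the indicator function of a closed convex set, (\ref{eq}) describes a damped billiard driven by the non-potential force $-A$. For $\lambda\gamma^2\ge1$ and $S\neq\emptyset$, the trajectories converge to solutions of the variational inequality associated with $A$ and this set. The estimates of Theorem \ref{main} hold regardless of the number of shocks.

b) Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $j:\R^k\to[0,+\infty]$ be proper, convex and lower semicontinuous, and let $a:\R^k\to\R^k$ be $\lambda$-cocoercive. Consider the Neumann problem for
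$$u_{tt}+\gamma u_t-\Delta u+\partial j(u)+a(u)\ni0 .$$
Here $\Hs=L^2(\Omega;\R^k)$, and $\phi(y)=\int_\Omega(\frac12|\nabla y|^2+j(y))$ on $H^1$, with $\phi=+\infty$ elsewhere. There is no growth condition on $j$, so obstacles are allowed.

By Rellich's theorem and Proposition \ref{exist}, dissipative solutions exist for all data of finite energy. If $\lambda\gamma^2\ge1$ and a stationary solution exists, they obey Theorem \ref{main} and converge in $H^1$ to a stationary solution. Indeed, they converge in $L^2$. The two terms of $\phi$ are lower semicontinuous and their sum converges to $\phi(u_\infty)$, so $\|\nabla u(t)\|_{L^2}\to\|\nabla u_\infty\|_{L^2}$.

\begin{thebibliography}{99}
\footnotesize

\bibitem{Alv} F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, {\it SIAM J. Control Optim.} {\bf38} (2000), pp. 1102--1119.

\bibitem{ABHN} H. Attouch, R.I. Bo\c t, D.A. Hulett, D.-K. Nguyen, Recovering Nesterov accelerated dynamics from Heavy Ball dynamics via time rescaling, arXiv:2504.15852.

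\bibitem{ACR} H. Attouch, A. Cabot, P. Redont, The dynamics of elastic shocks via epigraphical regularization of a differential inclusion. Barrier and penalty approximations, {\it Adv. Math. Sci. Appl.} {\bf12} (2002), pp. 273--306.

\bibitem{AM} H. Attouch, P.-E. Maing\'e, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, {\it ESAIM Control Optim. Calc. Var.} {\bf17} (2011), pp. 836--857. Numbering as in arXiv:0905.0092.

\bibitem{AP} H. Attouch, J. Peypouquet, Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators, {\it Math. Program.} {\bf174} (2019), pp. 391--432.

\bibitem{BBR} J.-B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, {\it Houston J. Math.} {\bf4} (1978), pp. 1--9.

\bibitem{BC} R.I. Bo\c t, E.R. Csetnek, Second order forward-backward dynamical systems for monotone inclusion problems, {\it SIAM J. Control Optim.} {\bf54} (2016), pp. 1423--1443.

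\bibitem{BH} R.I. Bo\c t, D.A. Hulett, Second order splitting dynamics with vanishing damping for additively structured monotone inclusions, arXiv:2201.01017.

\bibitem{Bre} H. Br\'ezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{Lio} P.-L. Lions, {\it Mathematical Topics in Fluid Mechanics}, Vol. 1, Oxford University Press, 1996.

\bibitem{Nes} Y. Nesterov, {\it Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Op} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, {\it Bull. Amer. Math. Soc.} {\bf73} (1967), pp. 591--597.

\bibitem{Paz} A. Pazy, Asymptotic behavior of contractions in Hilbert space, {\it Israel J. Math.} {\bf9} (1971), pp. 235--240.

\bibitem{Sak} K. Sakabe, Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space, arXiv:2602.08618.

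\bibitem{Sch} M. Schatzman, A class of nonlinear differential equations of second order in time, {\it Nonlinear Anal.} {\bf2} (1978), pp. 355--373.

\bibitem{ZF} G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, {\it SIAM J. Control} {\bf6} (1968), pp. 89--108.

\end{thebibliography}
\end{document}
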